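# The trade-off between variables and inequalities in the simultaneous convexification of component-wise concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ballerstein and Michaels describe the convex envelope of a component-wise concave function on an $n$-dimensional box by convexifying it together with $2^n-n-1$ fixed monomials. Only one inequality then depends on the function. We study how many such linear inequalities the simultaneous convex hull needs in the worst case when the monomials are replaced by the best family of $K$ continuous auxiliary functions, again chosen independently of the function. For $2^{n-1}-n\le K<2^n-n$, the number is exactly $2^n-n-K$. For $K=\lfloor\alpha2^n\rfloor$ with fixed $0<\alpha<1$, it is $\Theta(2^{rn})$, where $r=\lceil\log_2(1/\alpha)\rceil$. For $1\le K=o(2^n)$, it is $\min\{2^n/K,n\}^{(1+o(1))n}$. Thus $2^n/n$ fixed auxiliary functions still leave $(n!)^{1-o(1)}$ inequalities, while $n!$ suffice without any. The main tool is a structure theorem for vector configurations all of whose regular triangulations are small.

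**Keywords** Convex envelope · Edge-concave functions · Simultaneous convexification · Regular triangulation · Lower bounds

## 1 Introduction

Spatial branch-and-bound methods obtain their bounds by replacing nonlinear functions with convex underestimators. The tightest choice for a function $f$ on a box is its *convex envelope* $\operatorname{vex}[f]$. We consider continuous functions $f:[0,1]^n\to\mathbf R$ that are *component-wise concave*, i.e., concave in each variable when the others are fixed. Other full-dimensional boxes reduce to this one by scaling. The envelope of such a function is polyhedral, and its pieces correspond to the cells of a regular subdivision of the cube [7,15]. There can be $n!$ pieces.

Ballerstein and Michaels [1] avoid these pieces by adding variables. For a continuous map $\phi:[0,1]^n\to\mathbf R^K$, let

$$
\begin{aligned}
P^\phi&:=\operatorname{conv}\{(x,\phi(x))\mid x\in[0,1]^n\},\\
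\mathcal U^\phi_f&:=\operatorname{conv}\{(x,\phi(x),\mu)\mid x\in[0,1]^n,\ \mu\ge f(x)\}.
\end{aligned}
$$

The *simultaneous convex hull* $\mathcal U_f^\phi$ projects onto the epigraph of $\operatorname{vex}[f]$. Suppose that $\phi$ consists of all $2^n-n-1$ multilinear monomials of degree at least two, as in the Reformulation–Linearization-Technique (RLT) [13]. Then $\mathcal U^\phi_f$ is described by $P^\phi$ and a single further inequality ([1, Thm. 1], building on [12]). The exponential number of variables is identified in [1, Sect. 3.3] as the drawback of this approach.

We ask what can be achieved with fewer, possibly better chosen, auxiliary functions. Let $\nu(\phi,f)$ be the least number $m$ of affine functions $\ell_i$ with

$$
\mathcal U^\phi_f=\{(x,z,\mu)\mid (x,z)\in P^\phi,\ \mu\ge\ell_i(x,z),\ i=1,\dots,m\},\tag{1}
$$

where $\nu(\phi,f)=\infty$ if no such description exists. Define

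$$
F(n,K):=\min_\phi\ \sup_f\ \nu(\phi,f).
$$

Here $\phi$ ranges over all continuous maps to $\mathbf R^K$, and $f$ over all continuous component-wise concave functions. As in [1], the map $\phi$ is chosen before $f$. The description of $P^\phi$ is not counted, however complicated it is. With logarithms to base 2 throughout, our results cover three ranges.

**Range 1** (Theorem 2): If $2^{n-1}-n\le K\le 2^n-n-1$, then $F(n,K)=2^n-n-K$.

**Range 2** (Theorem 4): If $0<\alpha<1$ is fixed and $r=\lceil\log(1/\alpha)\rceil$, then $F(n,\lfloor\alpha2^n\rfloor)=\Theta(2^{rn})$.

**Range 3** (Theorem 5): If $n$ is sufficiently large, $1\le K\le2^{n-1}$ and $t=\min\{2^n/K,n\}$, then

$$
\Big(\frac{t}{140\log t}\Big)^n\le F(n,K)\le(2t)^n.
$$

At first, each variable saved costs exactly one inequality. In Range 2, each halving of the number of variables multiplies the number of inequalities by a factor of order $2^n$. By Range 3, a number of inequalities polynomial in $2^n$ requires $K=\Omega(2^n)$, and $F(n,K)=(n!)^{1-o(1)}$ for all $K\le2^n/n$.

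The two endpoints were known. The equality $F(n,2^n-n-1)=1$ is the result of [1,12], and $F(n,0)=n!$ follows from the staircase triangulation and a volume bound (see [3,15]). We are not aware of earlier work on the trade-off in between. Tawarmalani [14] studies general properties of simultaneous convex hulls. Castillo and Ferroni [2] use the staircase triangulation to construct particular 0/1-polytopes with almost factorially many facets, whereas our lower bounds must hold for every choice of the additional coordinates.

To obtain them, we show that a configuration with only small regular triangulations is close to a Cayley configuration. Modulo a subspace of small dimension, and apart from a set of small rank, its vectors fall into classes on linearly independent rays. Classes of moderate size force many inequalities through a Lawrence subconfiguration, and very large classes do so through the staircase triangulation. Cayley-type decompositions were proved by Haase, Nill and Payne [4] for lattice polytopes of small Ehrhart degree, and by Nill and Padrol [8] for point configurations without interior faces of large codimension. Our hypothesis bounds only the number of simplices.

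Section 2 translates the problem into one about vector configurations and gives the constructions. Section 3 contains the structure theorem, the lower bounds and a discussion of their scope. Four combinatorial lemmas are proved in the Appendix.

## 2 RLT-based formulations with fewer monomials

We first express $\sup_f\nu(\phi,f)$ in terms of the values of $\phi$ on $V:=\{0,1\}^n$ (Sect. 2.1). We then apply the RLT to a subset of the variables, which gives all our upper bounds (Sect. 2.2).

### 2.1 Simultaneous convex hulls and vector configurations

A *configuration* is a finite family $A=(a_i)_{i\in E}$ of vectors. Its *rank* is the dimension of $\operatorname{span}A$. A *dependency* is a vector $u\in\mathbf R^E$ with $\sum_iu_ia_i=0$, and a *circuit* is a minimal support of a nonzero dependency. For $S\subseteq E$, we write $A|S$ for $(a_i)_{i\in S}$. We write $A/S$ for the images of the remaining vectors modulo $\operatorname{span}(A|S)$.

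For $h\in\mathbf R^E$, consider the polyhedron of linear functionals

$$
Q(A,h):=\{g\in(\operatorname{span}A)^*\mid g(a_i)\le h_i\text{ for all }i\in E\}.
$$

It contains no line, so each nonempty face has a vertex. Let $\tau(A)\ge1$ be the largest number of vertices of $Q(A,h)$ over all $h$. This number is invariant under linear isomorphisms and under positive scaling of individual vectors.

We call $h$ *generic* if $u^\top h\ne0$ for every dependency $u$ whose support is a circuit. In that case, the vectors whose constraints are tight at a point of $Q(A,h)$ are linearly independent. The maximum $\tau(A)$ is attained at a generic $h$. Indeed, each vertex is the unique optimum of some linear objective, so a small increase of the entries of $h$ leaves a vertex near it. For generic $h$, the tight sets of the vertices are the maximal cells of the regular triangulation induced by $h$ [3].

With $\phi$ we associate the configuration $A_\phi$ of the vectors $a_v:=(1,v,\phi(v))$, $v\in V$. Its rank is at most $K+n+1$.

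**Lemma 1** *Every continuous $\phi$ satisfies $\sup_f\nu(\phi,f)\ge\tau(A_\phi)$. Equality holds if the components of $\phi$ are multilinear.*

*Proof* Choose $h$ such that $Q(A_\phi,h)$ has $\tau(A_\phi)$ vertices $g_1,g_2,\dots$, and extend them linearly to $\mathbf R^{1+n+K}$. Let $m_h$ be the multilinear interpolant of $h$. The function

$$
\omega(x):=\max\{0,\ \max_j g_j(1,x,\phi(x))-m_h(x)\}
$$

is continuous and vanishes on $V$. Its concave envelope $\bar\omega$ on the cube also vanishes on $V$, and it is continuous by [10, Thm. 10.2]. Hence $f:=m_h+\bar\omega$ is continuous, component-wise concave and equal to $h$ on $V$. Moreover, each inequality $\mu\ge g_j(1,x,z)$ is valid for $\mathcal U_f^\phi$.

Consider a description (1). Let $B_j$ be the tight set of $g_j$, and let $p_j$ be the barycenter of the points $(v,\phi(v))$, $v\in B_j$. The least $\mu$ with $(p_j,\mu)\in\mathcal U^\phi_f$ is the mean of $h$ over $B_j$, so some $\ell_i$ takes this value at $p_j$. Since $\ell_i(v,\phi(v))\le h_v$ for all $v$, equality holds throughout $B_j$. Thus $\ell_i$ induces the functional $g_j$ on $\operatorname{span}A_\phi$. Different $j$ therefore require different $i$.

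Now let $\phi$ be multilinear and $f$ component-wise concave. The product distribution on $V$ with mean $x$ satisfies $\mathbf E\,\phi(v)=\phi(x)$ and $\mathbf E f(v)\le f(x)$. So $P^\phi$ and $\mathcal U^\phi_f$ are generated by the points over $V$. By linear programming duality, the least $\mu$ over $(x,z)\in P^\phi$ is the maximum of $g(1,x,z)$ over the vertices $g$ of $Q(A_\phi,f|_V)$. □

### 2.2 Reduced families of monomials

**Theorem 1** *Let $r\in\{0,\dots,n\}$ and $M:=2^{n-r}$. If $K\ge M-(n-r)-1$, then*

$$
F(n,K)\le\frac{(M+r-1)!}{(M-1)!}\le2^{rn}.
$$

*In particular, $F(n,K)\le n!$ for all $K\ge0$.*

*Proof* Let $\phi$ consist of the multilinear monomials of degree at least two in $x_1,\dots,x_{n-r}$, padded with zero functions. Together with $1,x_1,\dots,x_{n-r}$, they span the same space as the $M$ bound-factor products

$$
\lambda_v(x):=\prod_{i\le n-r}x_i^{v_i}(1-x_i)^{1-v_i},\qquad v\in\{0,1\}^{n-r}.
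$$

Hence $A_\phi$ is isomorphic to the vertex configuration of $\Delta_{M-1}\times[0,1]^r$, where $\Delta_{M-1}$ is the standard simplex. This lattice polytope has dimension $M+r-1$ and volume $1/(M-1)!$. Each maximal simplex of a triangulation has volume at least $1/(M+r-1)!$. The first inequality now follows from Lemma 1, and the second from $M+r-1\le2^n$. □

The case $r=0$ is the formulation of [1]. Between $r=0$ and $r=1$, the optimum can be determined exactly.

**Theorem 2** *For all $n\ge1$ and $K\ge0$ we have $F(n,K)\ge2^n-n-K$. Equality holds for $2^{n-1}-n\le K\le2^n-n-1$.*

*Proof* Let $d$ be the rank of $A_\phi$, and let $h>0$ be generic. Since $v$ is a vertex of the cube, $a_v$ has only the trivial representation as a nonnegative combination of $A_\phi$. By duality, its constraint is tight at some vertex of $Q(A_\phi,h)$. The graph of this polyhedron is connected, and the tight sets of adjacent vertices are $d$-sets that differ by one exchange. Thus $2^n\le d+\tau(A_\phi)-1$. Lemma 1 and $d\le K+n+1$ give the lower bound.

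For the upper bound, put $M=2^{n-1}$ and write $K=M-n+j$ with $0\le j<M$. Take the monomials from Theorem 1 with $r=1$, and add $x_n\lambda_v(x)$ for $j$ different $v$. For each of these $v$, neither $a_{(v,0)}$ nor $a_{(v,1)}$ occurs in a dependency, so deleting them does not change $\tau$. What remains is the vertex configuration of $\Delta_{M-j-1}\times[0,1]$. The volume argument gives $\tau\le M-j=2^n-n-K$. □

*Example 1* For $r=1$, the inequalities of Theorem 1 are

$$
\mu\ \ge\ \gamma x_n+\sum_{v\in\{0,1\}^{n-1}}[\lambda_v]_L\,\min\{f(v,0),\,f(v,1)-\gamma\}.
$$

Here $[\lambda_v]_L$ is the linearized bound-factor product, and $\gamma$ runs through the differences $f(w,1)-f(w,0)$, $w\in\{0,1\}^{n-1}$. For $n=4$, this uses four auxiliary variables and eight inequalities. By Theorem 2, no other four auxiliary functions do better.

*Example 2* The choice of monomials matters. Take all multilinear monomials of degree at least two that are not divisible by $x_1x_2$. Then $A_\phi$ is a direct sum of $2^{n-2}$ squares, so $\tau(A_\phi)=2^{2^{n-2}}$. An optimal family of the same size needs only $2^{n-2}+1$ inequalities.

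## 3 Lower bounds for arbitrary auxiliary functions

We now show that no family of auxiliary functions does much better than that of Theorem 1. Section 3.1 treats general configurations, Sect. 3.2 applies the result to $A_\phi$, and Sect. 3.3 relates the bounds to other kinds of formulations.

### 3.1 Configurations with small triangulations

**Theorem 3** *Let $A=(a_i)_{i\in E}$ be a configuration, and let $k$ be an integer with $\tau(A)<2^k$. Then there are a subspace $W$, vectors $p_1,\dots,p_M\in\operatorname{span}A$ that are linearly independent modulo $W$, and a partition $E=E_0\cup E_1\cup\dots\cup E_M$, in which only $E_0$ may be empty, such that*

1. *$\dim W\le k^3$ and $\operatorname{rank}(A|E_0)\le k^3$;*
2. *$a_i\in\mathbf R_{>0}\,p_j+W$ for all $i\in E_j$ and $j\ge1$.*

*Proof* We enlarge a set $S\subseteq E$, starting from $S=\emptyset$. Let $R$ consist of one vector of $A/S$ from each ray that contains a nonzero vector of $A/S$. Lemma 3 of the Appendix gives $\tau(R)\le\tau(A/S)\le\tau(A)<2^k$.

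Suppose that $|R|\ge\operatorname{rank}R+k$. By Lemma 4 of the Appendix, $R$ has a circuit $C$ with at most $k(k+1)$ elements. The vectors of $R$ are nonzero and lie on different rays, so the dependency on $C$ has two nonzero entries of the same sign. Both parts of Lemma 3 together yield

$$
\tau(A/S)\ge2\,\tau(A/(S\cup C)).
$$

We replace $S$ by $S\cup C$ and repeat. Since $\tau(A)<2^k$, the process stops after at most $k-1$ steps.

At the end, $W:=\operatorname{span}(A|S)$ has dimension at most $k^3-k$, and $|R|<\operatorname{rank}R+k$. Choose a basis in $R$, and let $p_1,\dots,p_M$ be preimages of its vectors. Let $E_j$ consist of the indices whose images are positive multiples of the $j$th basis vector, and let $E_0$ contain the rest. The vectors of $A|E_0$ lie in the span of $W$ and fewer than $k$ further vectors. □

We call $E_1,\dots,E_M$ the *classes*. Their number is at most $\operatorname{rank}A$.

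### 3.2 The trade-off between variables and inequalities

We use one property of the cube. An affine subspace of dimension $s$ projects injectively onto some $s$ coordinates, so it contains at most $2^s$ points of $V$. Consequently, for $Y\subseteq V$ and every integer $\sigma\ge1$,

$$
|Y|>2^{\sigma-1}\quad\Longrightarrow\quad\operatorname{rank}(A_\phi|Y)\ge\sigma+1.\tag{2}
$$

The next lemma shows that $\tau(A_\phi)$ can be small only if most vertices lie in small classes.

**Lemma 2** *Let $n$ exceed a sufficiently large absolute constant, let $r\ge1$ be an integer, and suppose that*

$$
\tau(A_\phi)<\min\{n^n,\ (2^{n-r}/n^5)^r\}.\tag{3}
$$

*Apply Theorem 3 to $A_\phi$ with $k=n^2$. Let $(1-\delta)2^n$ be the number of vertices in classes of size at most $2^{r-1}$. Then*

$$
\tau(A_\phi)\ge70^{-n}(n/\log n)^{\delta n}.
$$

*Proof* The claim is trivial for $\delta<1/n$, so assume $\delta\ge1/n$. Put $L:=\lceil10\log n\rceil$, and call $\lceil\log|E_j|\rceil$ the *level* of the class $E_j$.

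We first show that, for $r\le\sigma\le n-L$, the classes of level $\sigma$ contain fewer than $2^n/n^2$ vertices in total. Otherwise their number is $m\ge2^{n-\sigma}/n^2\ge n^8$. Then $q:=\lfloor m/\sigma\rfloor-n^6\ge m/(2n)\ge\sigma$. By (2) and Lemma 5 of the Appendix,

$$
\tau(A_\phi)\ge\binom q\sigma\ge\Big(\frac m{2n^2}\Big)^\sigma\ge2^{\psi(\sigma)},\qquad\psi(\sigma):=\sigma(n-\sigma-5\log n).
$$

The function $\psi$ is concave, and $\psi(n-L)\ge5(n-L)\log n\ge n\log n$. Hence $\psi(\sigma)\ge\min\{\psi(r),n\log n\}$, which contradicts (3).

Let $X$ be the union of $E_0$ and all classes of level greater than $n-L$. By the preceding paragraph, $|X|\ge(\delta-1/n)2^n$. There are fewer than $2^L\le2n^{10}$ such classes, so

$$
\operatorname{rank}(A_\phi|X)\le2n^6+2n^{10}<n^{11}.
$$

Lemma 6 of the Appendix, with $b=\lceil11\log n\rceil\le12\log n$, gives

$$
\tau(A_\phi)\ge\frac{(n/b)^{\delta n-1-2b}}{n(2e)^n}\ge\frac{(n/\log n)^{\delta n}}{(24e)^n\,n^{2b+2}}.
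$$

The claim follows because $24e<70$ and $n^{2b+2}=2^{o(n)}$. □

For a constant fraction of the variables, we obtain the exact order of growth.

**Theorem 4** *Fix $0<\alpha<1$ and let $r:=\lceil\log(1/\alpha)\rceil$. Then $F(n,\lfloor\alpha2^n\rfloor)=\Theta(2^{rn})$ as $n\to\infty$, with constants depending only on $\alpha$.*

*Proof* We have $2^{-r}\le\alpha<2^{1-r}$, so the upper bound follows from Theorem 1.

By Lemma 1, it remains to show $\tau(A_\phi)=\Omega(2^{rn})$ uniformly in $\phi$. We may assume $\tau(A_\phi)\le2^{rn}$. For large $n$, condition (3) then holds with $r+1$ in place of $r$. Lemma 2 gives $(n/\log n)^\delta\le70\cdot2^r$, so $\delta=O(1/\log n)$. Thus all but $o(2^n)$ vertices lie in classes of size at most $2^r$.

The classes of size at most $2^{r-1}$ contain at most

$$
(\alpha2^n+n+1)\,2^{r-1}=(\alpha2^{r-1}+o(1))\,2^n
$$

vertices, and $\alpha2^{r-1}<1$. Therefore $m=\Omega(2^n)$ classes have a size in $(2^{r-1},2^r]$. By (2) and Lemma 5,

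$$
\tau(A_\phi)\ge\binom{\lfloor m/r\rfloor-n^6}{r}=\Omega(2^{rn}).\qquad\square
$$

The following bounds are uniform in $K$.

**Theorem 5** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $1\le K\le2^{n-1}$ and $t:=\min\{2^n/K,n\}$,*

$$
\Big(\frac t{140\log t}\Big)^n\le F(n,K)\le(2t)^n.
$$

*In particular, $F(n,K)=t^{(1+o(1))n}$ whenever $1\le K=o(2^n)$.*

*Proof* Theorem 1, applied with $r=\lceil\log(2^n/K)\rceil$ and with $r=n$, gives the upper bound.

For the lower bound, note that $t\ge2$. We may assume $t\ge140\log t$, since the bound is trivial otherwise. Choose the integer $r\ge1$ with

$$
\frac t{2\log t}<2^r\le\frac t{\log t}.
$$

As $r\le\log n$, for large $n$ we have

$$
(2^{n-r}/n^5)^r\ge2^{rn-6\log^2n}\ge\Big(\frac t{4\log t}\Big)^n.
$$

Also $n^n\ge t^n$. So $\tau(A_\phi)$ satisfies the required bound whenever (3) fails.

Suppose that (3) holds. There are at most $K+n+1\le2^{n+1}/t$ classes. Those of size at most $2^{r-1}$ therefore contain at most $2^n/\log t$ vertices, and Lemma 2 applies with $\delta\ge1-1/\log t$. Since $s/\log s$ increases for $s\ge3$,

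$$
\Big(\frac n{\log n}\Big)^{\delta}\ge\Big(\frac t{\log t}\Big)^{1-1/\log t}\ge\frac t{2\log t}.
$$

Hence $\tau(A_\phi)\ge(t/(140\log t))^n$ in this case too, and Lemma 1 completes the proof. □

*Remark 1* The factor $\log t$ can be removed if $t\le n^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$. In the proof, choose $\varepsilon t/4<2^r\le\varepsilon t/2$ instead. Then $\delta\ge1-\varepsilon/2$, and $(n/\log n)^\delta\ge t$ for large $n$. This gives $F(n,K)\ge(\varepsilon t/70)^n$, a bound that is trivial if $r<1$. We do not know whether the factor can be removed for all $t\le n$.

### 3.3 Comparison with other formulations

Theorems 2, 4 and 5 concern the kind of formulation introduced in [1]. Two features of this setting should be kept in mind.

First, the auxiliary functions are fixed before $f$ is known. Our results are not lower bounds on the extension complexity of an individual envelope, which is at most $2^n+1$ by [1, Thm. 1]. For that quantity, Rothvoß [11] gives the worst-case lower bound $2^{(1-o(1))n/2}$, because every 0/1-polytope is a face of the epigraph of some envelope. Bounds on extension complexity cannot detect the growth beyond $2^n$ proved here.

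Second, (1) describes the whole simultaneous hull, which is the source of the additional strength observed in [1, Example 6]. One could ask only for valid inequalities that, together with $P^\phi$, have the correct projection onto the $(x,\mu)$-space. We do not determine the trade-off for this weaker requirement, but part of the lower bound survives.

*Remark 2* For every continuous $\phi$ with $K\le2^{n^{o(1)}}$ components, some multilinear $f$ needs $(n!)^{1-o(1)}$ valid linear inequalities even under the weaker requirement. Apply Lemma 6 with $X=V$ and $b=\lceil\log(K+n+2)\rceil$, and let $f$ interpolate some $h\in H$ that is generic for $A_\phi$.

Let $T\neq\emptyset$ be the set of vertices where an affine minorant of $h$ is tight, and let $(x,z)$ be the barycenter of the points $(v,\phi(v))$, $v\in T$. Then $\operatorname{vex}[f](x)$ is the mean of $h$ over $T$. Some inequality must attain this value at $(x,z)$, and by validity it is tight on all of $T$. By genericity, each valid inequality is tight at no more than $K+n+1<2^b$ vertices. So the number of inequalities satisfies (4) with $\beta=1$ and $b=n^{o(1)}$.

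## Appendix

The first lemma uses the usual refinement of a regular subdivision by heights of a smaller order of magnitude (cf. [3]).

**Lemma 3** *Let $A=(a_i)_{i\in E}$ be a configuration.*

1. *For every $S\subseteq E$, we have $\tau(A)\ge\tau(A|S)\,\tau(A/S)$. In particular, both factors are at most $\tau(A)$.*
2. *If the dependency on a circuit $C$ has two nonzero entries of the same sign, then $\tau(A|C)\ge2$.*

*Proof* For part 1, take generic maximizers $h'$ for $A|S$ and $h''$ for $A/S$, and put $h:=(\varepsilon h',h'')$. Let $g'$ and $g''$ be vertices of the two polyhedra, with tight sets $B'$ and $B''$. Then $B'\cup B''$ indexes a basis of $\operatorname{span}A$. Regard $g''$ as a functional that vanishes on $A|S$, and extend $g'$ so that it vanishes on $A|B''$.

The functional $g''+\varepsilon g'$ satisfies the constraints in $S$ and is tight on $B'\cup B''$. The constraints outside $S\cup B''$ are strict at $g''$, so they also hold for small $\varepsilon>0$. We obtain a vertex of $Q(A,h)$, and for small $\varepsilon$ different pairs $(g',g'')$ give different vertices.

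For part 2, let the dependency $u$ have two positive entries, and choose $h$ with $u^\top h>0$. If $u_j>0$, the functional $g$ that is tight on $C\setminus\{j\}$ satisfies $u_j(h_j-g(a_j))=u^\top h>0$. It is therefore a vertex with tight set exactly $C\setminus\{j\}$. □

The next lemma is the main step behind Theorem 3. Its proof combines a Gale-dual version of the centerpoint argument with the classical $h$-vector count for neighborly complexes ([6]; see [9] for a related use).

**Lemma 4** *Let $k\ge1$ be an integer, and let $A$ have rank $d$ and at least $d+k$ vectors. If every circuit has more than $k(k+1)$ elements, then $\tau(A)\ge\binom{2k}k\ge2^k$.*

*Proof* By Lemma 3, we may delete vectors outside a basis and assume $|E|=d+k$. The dependencies then form a space of dimension $k$, and the assumption on the circuits implies $d\ge k$. Let $\Omega$ be the compact set of dependencies of unit length with at most $k$ negative entries.

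We claim that $0\notin\operatorname{conv}\Omega$. Otherwise, by Carathéodory's theorem, a positive combination of at most $k+1$ members of $\Omega$ vanishes. There are at most $k(k+1)$ coordinates in which one of these members is negative, and all of them must vanish in every other coordinate. This contradicts the assumption on the circuits.

Hence there is a generic $h$ with $u^\top h>0$ for all $u\in\Omega$. Let $Z\subseteq E$ with $|Z|\le k$. If the face of $Q(A,h)$ on which $Z$ is tight were empty, Farkas' lemma would give a dependency $u$ with $u_i\ge0$ outside $Z$ and $u^\top h<0$. This is impossible, so all these faces are nonempty.

Choose a linear objective that takes distinct values at the vertices and increases along every unbounded direction of $Q(A,h)$. Each nonempty face has exactly one minimizing vertex. For a vertex $g$ with tight set $B_g$, let $D_g\subseteq B_g$ be the set of constraints whose release gives a descending edge. Then $g$ minimizes the face defined by $Z$ if and only if $D_g\subseteq Z\subseteq B_g$. If $\eta_i$ denotes the number of vertices with $|D_g|=i$, it follows that

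$$
\binom{d+k}j=\sum_{i=0}^j\eta_i\binom{d-i}{j-i},\qquad j=0,\dots,k.
$$

This triangular system has the unique solution $\eta_i=\binom{k-1+i}i$, as one sees from the coefficient of $s^j$ in $(1-s)^{-k}(1-s)^{-(d-j+1)}$. Thus $\tau(A)\ge\eta_0+\dots+\eta_k=\binom{2k}k$. □

The following lemma rests on the known correspondence between bases of a configuration and simplices in a triangulation of its Lawrence lifting (see [3]).

**Lemma 5** *In the situation of Theorem 3, suppose that $m$ classes have rank at least $\sigma+1$, where $\sigma\ge1$ is an integer. If $q:=\lfloor m/\sigma\rfloor-k^3\ge\sigma$, then $\tau(A)\ge\binom q\sigma$.*

*Proof* Scale the vectors so that the class $E_j$ lies in $p_j+W$. In each of the $m$ classes, the differences of the vectors span a subspace of $W$ of dimension at least $\sigma$. Form $\lfloor m/\sigma\rfloor$ disjoint groups of $\sigma$ such classes. From each class used, choose two vectors $c_j$ and $c_j+w_j$. This can be done greedily so that the vectors $w_j$ within each group are linearly independent.

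Let $A'$ consist of the chosen pairs, and let $W'\subseteq W$ be the span of all $w_j$. The $c_j$ are independent modulo $W'$. So a functional on $\operatorname{span}A'$ is given by arbitrary values $s_j$ on the $c_j$ and a functional $g$ on $W'$. Take $\gamma$ generic for the configuration $(w_j)$, and assign heights $0$ and $\gamma_j$ to the $j$th pair. The constraints become

$$
s_j\le0,\qquad s_j+g(w_j)\le\gamma_j.
$$

Let $J$ index a basis of $W'$ among the $w_j$. The equations $g(w_j)=\gamma_j$ for $j\in J$, together with $s_j=\min\{0,\gamma_j-g(w_j)\}$ for all $j$, define a vertex. By genericity, different sets $J$ give different vertices.

To count these sets, fix one of them, say $J_0$. It meets at most $k^3$ groups, so at least $q$ groups are disjoint from it. Given any $\sigma$ of these groups, choose one $w_j$ from each, greedily, so that the chosen vectors are independent. Complete them to a basis with elements of $J_0$. The resulting index set determines the $\sigma$ groups. Hence $\tau(A)\ge\tau(A')\ge\binom q\sigma$ by Lemma 3. □

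The last lemma uses the fact that a small subset of the cube contains few maximal chains. Johnson, Leader and Russell [5] study the corresponding extremal problem. We need only a rough estimate, but for chains that may lie partly outside the set.

**Lemma 6** *Let $X\subseteq V$ with $|X|\ge\beta2^n$, $\beta\ge0$, and let $b\in\{1,\dots,n\}$. There is a nonempty open set $H\subseteq\mathbf R^V$ with the following property. Let $h\in H$, and let $\mathcal B$ be a family of subsets of $V$, each with fewer than $2^b$ elements. Suppose that, for every affine function $g$ with $g\le h$ on $V$, some member of $\mathcal B$ contains $\{v\in X\mid g(v)=h_v\}$. Then*

$$
|\mathcal B|\ge\frac{(n/b)^{\beta n-2b}}{n\,(2e)^n}.\tag{4}
$$

*If $\operatorname{rank}(A_\phi|X)<2^b$, the same lower bound holds for $\tau(A_\phi)$.*

*Proof* For $y\in V$ and a permutation $\pi$, let $v^j$ be obtained from $y$ by flipping the coordinates $\pi_1,\dots,\pi_j$. We call $v^0,\dots,v^n$ the *chain* of $\pi$. Put $m:=\lfloor n/b\rfloor$, and call $\pi$ *good* for $y$ if at least $\beta m-1$ of the points $v^b,v^{2b},\dots,v^{mb}$ lie in $X$.

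If $y$ and $\pi$ are uniformly random, each $v^j$ is uniform on $V$. The number of these $m$ points in $X$ then has mean at least $\beta m$ and is at most $m$. So $\pi$ is good with probability at least $1/m$. Fix a vertex $y$ with at least $n!/n$ good permutations.

Let $h^0_v:=-\|v-y\|_1^2$. On the cube, the function

$$
x\mapsto-\sum_{j=1}^n(2j-1)\,|x_{\pi_j}-y_{\pi_j}|
$$

is affine. It equals $h^0$ on the chain of $\pi$ and is strictly smaller at all other vertices, because $s$ distinct positive odd numbers sum to at least $s^2$, with equality only for the first $s$. Chains are affinely independent. Hence, for all $h$ in an open neighborhood $H$ of $h^0$, every chain is still the tight set of an affine minorant of $h$. The intersection of each chain with $X$ therefore lies in some $B\in\mathcal B$.

We count the good permutations that one set $B$ can serve. For $i=1,\dots,m$, record $v^{ib}$ if it lies in $X$, and a blank otherwise. There are at most $(|B|+1)^m\le2^n$ possible records. A record with $s$ nonblank entries cuts $\pi$ into $s+1$ consecutive segments whose underlying sets are known, and the first $s$ segments have length at least $b$.

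A segment of length $l$ has at most $n^l$ orderings, and at most $b^bn^{l-b}$ if $l\ge b$. The record thus belongs to at most $n^n(b/n)^{sb}$ permutations. For good permutations, $sb\ge(\beta m-1)b\ge\beta n-2b$. Therefore

$$
\frac{n!}n\le|\mathcal B|\;2^n\,n^n\,(b/n)^{\beta n-2b},
$$

and (4) follows from $n!\ge(n/e)^n$.

For the last assertion, choose $h\in H$ generic for $A_\phi$. Let $\mathcal B$ consist of the tight sets of the vertices of $Q(A_\phi|X,h|_X)$. Each has fewer than $2^b$ elements. An affine minorant of $h$ defines a point of this polyhedron, and the smallest face containing that point has a vertex. So $\mathcal B$ satisfies the hypothesis, and $\tau(A_\phi)\ge\tau(A_\phi|X)\ge|\mathcal B|$ by Lemma 3. □
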